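# Minimax Estimation of Regression Derivatives for Nonequispaced Samples under Slow ρ-Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the $d$-th derivative of a regression function from a stationary sample whose maximal correlation coefficients are bounded by a nonincreasing sequence $r_m\to0$. The design density is unknown and bounded above and below. The noise is conditionally centered, with a bounded conditional third moment. Let the derivative have Besov smoothness $s$ in $L^p$, $p\ge2$, and put $\gamma=1/(2s+2d+1)$. When $r_m=m^{-o(1)}$, we prove that the minimax mean integrated squared error is $(L_n/n)^{2s\gamma}$, where
$$\log L_n=(1+o(1))\Big(\frac1\pi\sum_{m\le n^\gamma}\frac{r_m}m+\frac2\pi\sum_{n^\gamma<m\le n}\frac{r_m}m\Big)+O(1).$$
For such sequences the independent rate therefore holds if and only if $\sum r_m/m<\infty$. The upper bound holds for every nonincreasing $r_m\to0$. If the whole noise sequence is independent of the whole design sequence, the independent rate is attained however slowly $r_m$ decreases.

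## Keywords

ρ-Mixing, Derivative Estimation, Random Design, Minimax Rate, Besov Ball, Warped Basis

## 1. Introduction

The slope and curvature of a regression curve must often be estimated from observations that are irregularly placed and serially dependent. We observe $n$ consecutive terms of a stationary process $Z_i=(X_i,Y_i)$ with
$$Y_i=f(X_i)+\varepsilon_i,$$
and we wish to estimate $f^{(d)}$ for an integer $d\ge0$. For independent data and a derivative of smoothness $s$, the optimal mean integrated squared error (MISE) has order $n^{-2s/(2s+2d+1)}$ (Stone [1]).

Kerkyacharian and Picard [2] introduced warped wavelets for random designs. Derivative estimators for such designs are studied in [3]-[5]. Upper bounds for regression under various dependence conditions can be found in [6] [7] and, recently, in [8]-[10]. Yang [11] obtained minimax rates for dependent errors with an independent design. Our starting point is Theorem 4.1 of Hosseinioun [12]. It states the bound $n^{-2s_0/(2s_0+2d+1)}$, $s_0=s+\min(1/2-1/p,0)$, for a known design law and Gaussian noise, under geometric strong mixing and under ρ-mixing. No rate is specified in the ρ-mixing case, but the proof uses $\sum\rho(m)<\infty$.

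The standard tool for slower ρ-mixing is the doubling argument of Ibragimov [13] and Peligrad [14]. It shows that variances keep their independent order when $\sum\rho(2^k)<\infty$, a condition that Bradley [15] used for kernel density estimators. The sharpness of such conditions has been studied for the central limit theorem [16] [17]. We know of no corresponding minimax lower bound.

This paper finds the minimax cost of slow ρ-mixing, including the leading constants in the exponent. For $r_m\sim c/\log m$, doubling bounds the loss in sample size by a factor $(\log n)^{c/\log2+o(1)}$. Under the assumptions of Section 2, and for $p\ge2$, we show that the true factor is $(\log n)^{c/\pi+o(1)}$.

In general two constants appear. Lags longer than the mean return time to a cell of the estimator cost $2/\pi$. That constant comes from the prediction theory of Helson and Szegő [18] and Helson and Sarason [19], whose arguments we adapt. Shorter lags cost only $1/\pi$, because on those time scales a visit to the cell is a rare event. The inequality expressing this (Proposition 4.2) and the process showing that it is sharp (Proposition 4.6) are the main new ingredients.

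Section 2 lists the assumptions and Section 3 defines the estimator. Section 4 proves six propositions and then the two theorems.

## 2. Assumptions

Fix $0<g_0\le1\le g_1$, $A_0\ge2$, and a nonincreasing sequence $r_m\in(0,1]$ tending to zero. The process $(Z_i)_{i\in\mathbb Z}$ is strictly stationary.

**Condition 1.** $X_0$ has a density $g$ on $[0,1]$ with $g_0\le g\le g_1$. Moreover, $E(\varepsilon_0\mid X_0)=0$ and $E(|\varepsilon_0|^3\mid X_0)\le A_0$.

This includes standard normal noise independent of $X_0$. We assume neither smoothness of $g$ nor existence of joint densities.

**Condition 2.** For all $m\ge1$,
$$\rho(m):=\sup\big\{|\operatorname{corr}(U,V)|:\ U\in L^2(\sigma(Z_i,i\le0)),\ V\in L^2(\sigma(Z_i,i\ge m))\big\}\le r_m .$$

For $x\ge1$ and $0<\gamma<1$, put
$$\Lambda(x)=\int_1^x r_{\lfloor t\rfloor}\frac{dt}t=\sum_{m\le x}\frac{r_m}m+O(1),\qquad \Theta_\gamma(n)=\frac{2\Lambda(n)-\Lambda(n^\gamma)}\pi .$$
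The function $u\mapsto\Lambda(e^u)$ is concave. Hence, for $0<t<1$,
$$\Lambda(x^t)\ge t\Lambda(x),\quad r_{\lfloor x\rfloor}\log x\le\Lambda(x)=o(\log x),\quad \Lambda(2x)\le\Lambda(x)+1,\quad \pi\Theta_\gamma(n)\ge\Lambda(n).\tag{2.1}$$

We use two classical facts on maximal correlation.

- For jointly Gaussian families, it equals the supremum of the correlations of linear combinations (Kolmogorov and Rozanov [20]).
- If the σ-fields $\mathcal A_k\vee\mathcal B_k$ are independent, the maximal correlation of $\bigvee\mathcal A_k$ and $\bigvee\mathcal B_k$ is the supremum of those of the pairs $(\mathcal A_k,\mathcal B_k)$ (Csáki and Fischer [21]).

## 3. Basis and Estimation Framework

Let $s>0$ and $1\le p,q\le\infty$, and suppose that $s_0=s+\min(1/2-1/p,0)>0$. Set
$$\gamma=\frac1{2s_0+2d+1}.$$
Let $\mathcal M$ be the set of laws satisfying Conditions 1 and 2 with $\|f\|_{B^{s+d}_{p,q}[0,1]}\le A_1$, where $A_1>0$ is fixed.

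Fix an integer $\nu>s+d$. Let $\phi$ be the vector of the orthonormal Legendre polynomials of degree less than $\nu$ on $[0,1)$, extended by zero. These are the scaling functions of Alpert's multiwavelets [22]. For an integer $N$, put
$$I_k=[k/N,(k+1)/N),\qquad \phi_k(x)=\sqrt N\,\phi(Nx-k),\qquad 0\le k<N .$$
Let $\mathcal V_N$ be the span of all coordinates of the $\phi_k$. Its elements are differentiated cell by cell, and scaling gives
$$\|v^{(d)}\|_2\le CN^d\|v\|_2,\qquad v\in\mathcal V_N.\tag{3.1}$$

We have $B^{s+d}_{p,q}\subset B^{s_0+d}_{2,\infty}$. Also, piecewise polynomials of order greater than $s_0$ approximate a ball of $B^{s_0}_{2,\infty}$ within $CN^{-s_0}$ in $L^2$ [23, Chapter 12]. Approximating $f^{(d)}$ in this way and integrating $d$ times on each cell, we obtain $\tilde f\in\mathcal V_N$ with
$$N^d\|f-\tilde f\|_2+\|f^{(d)}-\tilde f^{(d)}\|_2\le CN^{-s_0}.\tag{3.2}$$

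As in [4], we differentiate a truncated least squares fit. Put
$$\hat\Gamma_k=\frac1n\sum_{i=1}^n\phi_k(X_i)\phi_k(X_i)^{\mathsf T},\qquad \hat\alpha_k=\hat\Gamma_k^{-1}\,\frac1n\sum_{i=1}^n\phi_k(X_i)Y_i,$$
with $\hat\alpha_k=0$ instead when the least eigenvalue of $\hat\Gamma_k$ is below $g_0/8$. The estimator is
$$\hat f^{(d)}=\sum_{k<N}\hat\alpha_k^{\mathsf T}\phi_k^{(d)}.\tag{3.3}$$

A known, continuous and strictly increasing design distribution function $G$ can be handled by warping [2], with no bounds on $g$. One applies (3.3) to the pairs $(G(X_i),Y_i)$, whose design is uniform. The results below then hold with $f\circ G^{-1}$ in place of $f$, both in the Besov assumption and in the loss. This is the function to which the warped coefficients of [12] refer.

## 4. Optimality Results

Write $\mathrm{MISE}=E\|\hat f^{(d)}-f^{(d)}\|_2^2$. Constants $C$ and $c$ may depend on the parameters of $\mathcal M$ and on the small numbers $\eta,\delta$. They do not depend on $n$ or on the law. Constants implicit in $O(\eta)$ are absolute. The sample size $n$ is taken sufficiently large.

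The first three propositions hold for any stationary process satisfying Condition 2. In them, $S_n=\sum_{i=1}^n\xi(Z_i)$, $\mathcal E$ is a measurable set, and $h=P(Z_0\in\mathcal E)$. The first proposition is a form of the doubling argument of [13].

**Proposition 4.1.** Let $\delta>0$. For all $K\ge1$:

(i) $\operatorname{Var}S_K\le CK^{1+\delta}\operatorname{Var}\xi(Z_0)$;

(ii) if $\xi=1_{\mathcal E}$ and $Kh\le1$, then $ES_K^4\le CK^{1+\delta}h$.

**Proof of Proposition 4.1.** Splitting the indices into residue classes modulo a fixed integer costs a constant factor. We may therefore assume $\rho(1)\le r$, with $r$ as small as we wish. Repeated halving gives $\operatorname{Var}S_K\le K(1+r)^{\lceil\log_2K\rceil}\operatorname{Var}\xi(Z_0)$, which proves (i).

For (ii), let $S,S'$ be the sums over two adjacent blocks of length $2^j$, and let $a_j=ES^4$. Since $(ES^2)^2\le P(S\ne0)a_j$, we have $ES^2S'^2\le(r+2^jh)a_j$. By Cauchy–Schwarz, both $ES^3S'$ and $ESS'^3$ are at most $(r+2^jh)^{1/2}a_j$. Therefore
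$$a_{j+1}\le2\big(1+7\sqrt r+7\sqrt{2^jh}\big)a_j,\qquad a_0=h.$$
The sum of $\sqrt{2^jh}$ over $2^j\le K$ is bounded, and (ii) follows. ∎

**Proposition 4.2 (short lags).** Let $0<\eta<1/2$ and $|\xi|\le1_{\mathcal E}$. For every positive integer $R$ with $R^{1+\eta}h\le1$,
$$ES_R^2\le CRh\exp\Big\{\frac{1+\eta}{1-\eta}\,\frac{\Lambda(R)}\pi\Big\}.$$

**Proof of Proposition 4.2.** In the expansion of $S_R^2$ we discount each product according to the gaps between the intervening visits to $\mathcal E$. We then remove the discount scale by scale.

*Step 1: weights.* For $0<\vartheta<1$, put
$$\alpha(x)=x^{(\vartheta-1)/2}1_{(0,1]}(x),\qquad b=\int_0^1\{y(1-y)\}^{(\vartheta-1)/2}dy,\qquad F(x)=\int_0^x(\alpha*\alpha)(y)\frac{dy}y .$$
The convolution $\alpha*\alpha$ is continuous and vanishes beyond $2$. It is at most $bx^\vartheta$, with equality on $[0,1]$. Hence $F(x)\ge b\int_0^x\alpha^2$.

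Let $w=1-\kappa F$ and $z=w(2)=\min w$. Since $b\to\pi$ as $\vartheta\to0$, we can fix $\vartheta,\kappa>0$ so small that $0<z<1$ and
$$\frac2{b(1+z)}\le\frac{1+\eta}\pi .\tag{4.1}$$
We also have
$$\kappa b(1+z)\int_0^x\alpha^2\le1-w(x)^2\le1 .\tag{4.2}$$

Let $t_1<\dots<t_J$ be the times in $[1,R]$ at which $Z_t\in\mathcal E$, called visits. Put $\xi_j=\xi(Z_{t_j})$ and $\Delta_j=t_{j+1}-t_j$. For $M=e^u\ge1$, let $w_j=w(\Delta_j/M)$ for $1\le j<J$, and let $w_0=w_J=0$. Define
$$U_j=\xi_j+w_{j-1}U_{j-1},\qquad V_j=\xi_j+w_jV_{j+1},$$
$$\Psi(u)=E\Big[\sum_j\xi_j^2+2\sum_{i<j}\xi_i\xi_j\,w_i\cdots w_{j-1}\Big].$$
Then $\Psi(\infty)=ES_R^2$. Summing the identity $U_j^2-w_{j-1}^2U_{j-1}^2=\xi_j^2+2\xi_jw_{j-1}U_{j-1}$, and its mirror image, gives
$$\Psi=E\sum_j(1-w_j^2)U_j^2=E\sum_j(1-w_{j-1}^2)V_j^2 .\tag{4.3}$$
Differentiating the definition of $\Psi$ gives
$$\Psi'(u)=2\kappa\,E\sum_{j<J}(\alpha*\alpha)(\Delta_j/M)\,U_jV_{j+1}.\tag{4.4}$$

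*Step 2: a rough bound.* We claim that, for $0<\delta<1$ and $M\ge1$,
$$E\sum_j(U_j^2+V_j^2)\le CRhM^\delta .\tag{4.5}$$
Cut the visits into runs at the gaps of length at least $2M$. Each such gap has weight $z$. Let $n_1,n_2,\dots$ be the sizes of the runs. In run $l$ we have $|U_j|\le\sum_{0\le k<l}z^kn_{l-k}$. The inequalities of Hölder and Minkowski then give $\sum_jU_j^2\le(1-z)^{-2}\sum_ln_l^3$. The same holds for $V_j$.

Fix $k\ge1$. Cover $[1,R]$ by overlapping subintervals of length at most $CkM$ and total length at most $2R$, so that any $k$ consecutive visits of a run lie in one of them. An interval with $T$ visits contains at most $\lfloor T/k\rfloor\le(T/k)^4$ disjoint groups of $k$ visits. By Proposition 4.1(ii),
$$E\,\#\{l:n_l\ge k\}\le CRh(kM)^\delta k^{-4}.$$
Multiplying by $3k^2$ and summing over $k$ proves (4.5). From now on $\delta=\eta\vartheta/4$.

*Step 3: separating past and future.* Put $t_0=-\infty$ and $t_{J+1}=\infty$. For real $x$, define
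$$A(x)=\sum_{j=1}^JU_j\,\alpha\Big(\frac{x-t_j}M\Big)1_{[t_j,t_{j+1})}(x),\qquad B(x)=\sum_{j=1}^JV_j\,\alpha\Big(\frac{t_j-x}M\Big)1_{[t_{j-1},t_j)}(x).$$
Then $A(x)$ is a function of $(Z_i)_{i\le x}$ and $B(x)$ is a function of $(Z_i)_{i>x}$. Each is nonzero with probability at most $2Mh$.

Use the inner product $\langle A,B\rangle=M^{-1}E\int AB\,dx$. By (4.2)-(4.4),
$$\Psi'=2\kappa\langle A,B\rangle,\qquad \max(\|A\|^2,\|B\|^2)\le\frac{\Psi}{\kappa b(1+z)} .\tag{4.6}$$

Let $m=\lfloor M^{1-\eta}\rfloor$. Condition 2 bounds the covariance of $A(x)$ and $B(x+m)$. Their means satisfy $(EA(x))^2\le2Mh\,EA(x)^2$, and likewise for $B$. Thus
$$\langle A,B(\cdot+m)\rangle\le(r_m+2Mh)\|A\|\|B\| .\tag{4.7}$$

It remains to remove the shift. If $a$ is nonnegative and nonincreasing on $(0,\infty)$ and zero elsewhere, then $\int\{a(x+t)-a(x)\}^2dx\le2\int_0^ta^2$. At each $x$, at most two indices $j$ contribute to $B(x+m)-B(x)$. Hence
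$$\|B(\cdot+m)-B\|^2\le\frac4\vartheta\Big(\frac mM\Big)^\vartheta E\sum_jV_j^2 .$$
Also $\|A\|^2\le\vartheta^{-1}E\sum_jU_j^2$. Combining these bounds with (4.1) and (4.5)-(4.7), we get
$$\Psi'(u)\le\frac{1+\eta}\pi\big(r_{\lfloor M^{1-\eta}\rfloor}+2Mh\big)\Psi(u)+CRhM^{-\delta}.\tag{4.8}$$

*Step 4: integration.* Let $u_1=(1+\eta)\log R$. By (4.3) and (4.5), $\Psi(0)\le CRh$. Moreover,
$$\int_0^{u_1}2Mh\,du\le2,\qquad\int_0^{u_1}r_{\lfloor M^{1-\eta}\rfloor}du\le\frac{\Lambda(R)}{1-\eta}.$$
Gronwall's inequality applied to (4.8) gives the asserted bound for $\Psi(u_1)$.

For $u\ge u_1$ we have $\Delta_j/M\le R/M\le M^{-\eta/2}$. So (4.4) and (4.5) give $|\Psi'(u)|\le CRhe^{-\delta u}$, and $\Psi(\infty)\le\Psi(u_1)+CRh$. ∎

**Proposition 4.3 (all lags).** Let $0<\gamma'<1$, $\eta>0$, $|\xi|\le1_{\mathcal E}$ and $h\le n^{-\gamma'}$. Then
$$\operatorname{Var}S_n\le Cnh\exp\{(1+\eta)\Theta_{\gamma'}(n)\},$$
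where $C$ may also depend on $\gamma'$.

**Proof of Proposition 4.3.** It suffices to take $\eta<1/2$ and obtain the factor $1+O(\eta)$ in the exponent.

*Step 1: a bound of Helson–Szegő type.* Let $(T_i)$ be stationary with unit variance and $\rho(1)\le r$. Let $\sigma$ be its spectral measure on $[-\pi,\pi]$, and put $v_T(K)=K^{-1}\operatorname{Var}(T_1+\dots+T_K)$. We show that, for $r>0$ small enough in terms of $\eta$,
$$v_T(2^J)\le C\,2^{J(1-\beta)},\qquad\beta=1-(1+\eta)2r/\pi,\tag{4.9}$$
with $C$ depending only on $\eta$.

For $0<t<1$, write $F(\lambda)=(1-te^{i\lambda})^{-\beta/2}=\sum_{j\ge0}a_je^{ij\lambda}$. The variables $\sum a_jT_{-j}$ and $\sum a_jT_{1+j}$ both have variance $I=\int|F|^2d\sigma$. Their covariance is $\int e^{i\lambda}F^2d\sigma$. Since $|\arg F^2|\le\beta\pi/2$ and $|1-e^{i\lambda}||F|^2\le4$,
$$\sin((1+\eta)r)\,I\le\operatorname{Re}\int F^2d\sigma\le rI+4 .$$
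For small $r$ this gives $I\le8/(\eta r)$. Letting $t\to1$, Fatou's lemma gives $\int|\lambda|^{-\beta}d\sigma\le8/(\eta r)$. Consequently
$$\sum_{j\ge0}2^{-j(1-\beta)}v_T(2^j)\le\int\sum_{j\ge0}2^{-j(2-\beta)}\min(4^j,\pi^2\lambda^{-2})\,d\sigma\le\frac Cr .$$

If $J\ge1/r$, some integer $j\in[J-1/r,J]$ therefore satisfies $v_T(2^j)\le C2^{j(1-\beta)}$. If $J<1/r$, take $j=0$. In both cases doubling gives $v_T(2^J)\le(1+r)^{J-j}v_T(2^j)\le e\,v_T(2^j)$. This proves (4.9).

*Step 2: joining the two ranges.* Put $v(K)=K^{-1}\operatorname{Var}S_K$. Let $R=2^{j_0}$ be the largest power of two not exceeding $n^{\gamma'/(1+\eta)}$. Proposition 4.2 bounds $v(2^j)$ for $j\le j_0$.

For $j\ge j_0$, apply (4.9) separately to the odd and the even blocks of length $2^j$. This yields
$$v(2^{j+k})\le C\,v(2^j)\exp\{(1+\eta)\tfrac2\pi\,r_{2^j}\,k\log2\}.$$
Iterate from $j_0$ in steps of size $k=\lceil\eta j_0\rceil$, the last step possibly being shorter. A bounded number of steps reaches any $2^j\le n$.

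In the first step, $r_Rk\log2\le2\eta\Lambda(R)$ by (2.1). In each later step, $r_{2^j}k\log2$ is at most the increment of $\Lambda$ over the preceding step. Thus, for all $2^j\le n$,
$$v(2^j)\le Ch\exp\Big\{\frac{1+O(\eta)}\pi\big[\Lambda(R)+2(\Lambda(n)-\Lambda(R))\big]\Big\}.$$
By (2.1), $\Lambda(R)\ge\Lambda(n^{\gamma'})/(1+\eta)-1$. The exponent is therefore at most $(1+O(\eta))\Theta_{\gamma'}(n)+C$. To finish, split $S_n$ according to the binary expansion of $n$ and use Minkowski's inequality. ∎

**Proposition 4.4.** Let $N=n^{\gamma+o(1)}$. Suppose that the law belongs to $\mathcal M$ and that, for some $v\ge1$ and every $k$,
$$E\Big|\sum_{i=1}^n\phi_k(X_i)\varepsilon_i\Big|^2\le nv .$$
Then the estimator (3.3) satisfies $\mathrm{MISE}\le C(N^{-2s_0}+N^{2d+1}v/n)$.

**Proof of Proposition 4.4.** Let $\Omega_k$ be the event that the least eigenvalue of $\hat\Gamma_k$ is below $g_0/8$. We first show that
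$$P(\Omega_k)\le CN/n .\tag{4.10}$$
Take $K=\lfloor(n/N)^{1/3}\rfloor$ consecutive blocks of length $\lfloor n/K\rfloor$. Call a block bad if its own empirical Gram matrix has an eigenvalue below $g_0/2$.

The matrix $\phi_k(X_0)\phi_k(X_0)^{\mathsf T}$ has mean at least $g_0\,\mathrm{Id}$, and its entries have variance at most $CN$. By Chebyshev's inequality and Proposition 4.1(i), a block is bad with probability $h\le Cn^\delta KN/n$. For small $\delta$ we have $Kh\le1$.

On $\Omega_k$ at least half of the blocks are bad. The sequence of blocks satisfies Condition 2, so Proposition 4.1(ii) gives
$$P(\Omega_k)\le CK^{\delta-3}h\le Cn^{2\delta}K^{-2}N/n .$$
This proves (4.10) when $\delta$ is small.

Let $f_N=\sum_k\alpha_k^{\mathsf T}\phi_k$ be the projection of $f$ on $\mathcal V_N$ in $L^2(g)$. By Condition 1 and (3.1), it satisfies (3.2) in place of $\tilde f$. Off $\Omega_k$,
$$|\hat\alpha_k-\alpha_k|\le\frac8{g_0n}\Big|\sum_i\phi_k(X_i)\{\varepsilon_i+(f-f_N)(X_i)\}\Big| .$$
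The terms $\phi_k(X_i)(f-f_N)(X_i)$ are centered. Proposition 4.1(i) therefore yields
$$\sum_kE|\hat\alpha_k-\alpha_k|^21_{\Omega_k^c}\le CNv/n+Cn^{\delta-1}N\|f-f_N\|_2^2\le C(Nv/n+N^{-2s_0-2d}).$$
By (3.1), differentiation multiplies this by at most $CN^{2d}$. The events $\Omega_k$ add at most $\max_kP(\Omega_k)\,\|f_N^{(d)}\|_2^2\le CN/n$. Adding the squared bias completes the proof. ∎

We now prepare the lower bound. Assume that $r_m=m^{-o(1)}$, that is, $m^\delta r_m\to\infty$ for every $\delta>0$. Fix $0<\eta<1/2$ with $\gamma(1+\eta)<1$, and put
$$R=\lfloor n^{\gamma(1-\eta)}\rfloor,\qquad D=\lceil n^{\gamma(1+\eta)}\rceil .$$

For the short lags, let $m_0$ be a constant, to be chosen in Proposition 4.6, and set
$$e_j=\frac{1-\eta}\pi\,r_{\max(m_0,\lceil j^{1+\eta}\rceil)}\,1\{j^{1+\eta}\le R\},\qquad Q(a)=\prod_{j=1}^a\Big(1-\frac{e_j}j\Big),\qquad\ell_1=\frac1{Q(R)} .$$
Since $e_j\le r_j/\pi\to0$, we have $Q(m)\ge c_\delta m^{-\delta}$ for every $\delta>0$, uniformly in $n$ and $m_0$.

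For the long lags, define $c_D,\dots,c_n\ge0$ and the associated scales by
$$\sum_{j=m}^nc_j=\frac{1-\eta}\pi r_m\quad(D\le m\le n),\qquad M_j=(j/D)^{1-\eta},\qquad\ell_2=\prod_{j=D}^nM_j^{2c_j}.$$

Both $\ell_1$ and $\ell_2$ are $n^{o(1)}$. Comparison with an integral and summation by parts give, respectively,
$$\log\ell_1\ge\sum_j\frac{e_j}j\ge\frac{1-\eta}{1+\eta}\frac{\Lambda(R)}\pi-C,\qquad\log\ell_2=\frac{2(1-\eta)^2}\pi\sum_{D<m\le n}r_m\log\frac m{m-1}.$$
By (2.1), it follows that
$$\log(\ell_1\ell_2)\ge(1-O(\eta))\Theta_\gamma(n)-C .\tag{4.11}$$

**Proposition 4.5.** There is a centered stationary Gaussian sequence $(W_j)$ with unit variance and the following properties.

(i) $\rho_W(1)\le(1-\eta)r_D$. For $k\ge1$ and $m\ge D$,
$$\rho_W(k)\le(1-\eta)r_m+4m\exp\{-k(D/m)^{1-\eta}\}.$$

(ii) For $K\ge0$, the Kullback divergence between the laws of $(W_j+t)_{0\le j\le K}$ and $(W_j)_{0\le j\le K}$ is at most $Ct^2(K+n/D)/\ell_2$.

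**Proof of Proposition 4.5.** Let
$$H(\zeta)=\prod_{j=D}^n(1-e^{-1/M_j}\zeta)^{-c_j}.$$
For large $n$ we have $\sum c_j\le1/4$. The Taylor coefficients of $H$ are then nonnegative and dominated by those of $(1-\zeta)^{-1/4}$, so $\|H\|_2\le C$ on the unit circle. Let $W$ be the one-sided moving average of standard Gaussian innovations with transfer function $H/\|H\|_2$.

(i) We follow [19]. By [20], it is enough to consider linear combinations of the past and of the future. Their correlations have the form
$$\frac{\int\zeta^k(P_1H)(P_2H)\,\overline H/H}{\|P_1H\|_2\|P_2H\|_2},$$
where $P_1,P_2$ are real polynomials and the integral is the mean over the circle. Hence $\rho_W(k)\le\|\overline H/H-\Phi\|_\infty$ whenever $\zeta^k\Phi$ extends analytically to the closed disc and vanishes at $0$.

Write $H=H_1H_2$, where $H_1$ collects the factors with $j<m$. Then
$$|\overline H_2/H_2-1|\le2|\arg H_2|\le\pi\sum_{j\ge m}c_j\le(1-\eta)r_m .$$
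Take $\Phi=\overline T/H_1$, where $T$ is the Taylor polynomial of $H_1$ of degree $k-1$. With $M=(m/D)^{1-\eta}$, the $i$-th coefficient of $H_1$ is at most $e^{-i/M}$. Also $|1/H_1|\le2$. Thus $|\overline H_1/H_1-\Phi|\le4Me^{-k/M}$. When $m=D$ we have $H_1=1$, and this error vanishes. Both claims follow.

(ii) Let $J=K+\lceil n/D\rceil$. To add $t$ to $W_0,\dots,W_{J-1}$, shift the innovations by the Taylor coefficients of $t\|H\|_2(1+\dots+\zeta^{J-1})/H$. The divergence is at most half the squared norm of this shift. Since $M_j\le J$,
$$|H(e^{i\lambda})|^{-2}\le\prod_j(M_j^{-1}+|\lambda|)^{2c_j}\le(1+J|\lambda|)^{1/2}/\ell_2 .$$
Finally, $\int\min(J^2,\pi^2\lambda^{-2})(1+J|\lambda|)^{1/2}d\lambda\le CJ$. ∎

The next process will govern a single cell. Let $\tau=n^{-\gamma+o(1)}$ and $\theta=1-\tau$. Independently of $W$, generate a stationary pattern of *visits* by the following rules.

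- Each integer time is a *reset* with probability $\tau$, independently of everything earlier. Every reset is a visit.
- A time that is not a reset is a visit with probability $e_j/j$, where $j$ is the time since the previous visit.

Let $\iota(0)=0$, and let $\iota(t)-\iota(t-1)$ be the indicator of a reset at $t$. Put $O_t=(1,W_{\iota(t)})$ at visits and $O_t=(0,0)$ at other times. The process $O$ is stationary, and all visits from one reset up to the next carry the same Gaussian value.

**Proposition 4.6.** There is a constant $m_0$ such that, for all large $n$, we have $\rho_O(m)\le r_m$ for every $m\ge1$.

**Proof of Proposition 4.6.** The gaps between visits form a marked renewal process. Call a gap *ordinary* if it does not end with a reset. The probabilities of an ordinary gap and of a reset gap of length $j$ are, respectively,
$$\theta^jQ(j-1)e_j/j\qquad\text{and}\qquad\tau\theta^{j-1}Q(j-1).$$
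A gap exceeds $a$ with probability $\theta^aQ(a)$.

Let $\mu$ be the probability of a visit at a given time, and put $\chi=\tau\ell_1R=n^{-\gamma\eta+o(1)}$. Since $1/\mu=\sum_{a\ge0}\theta^aQ(a)$ and $Q(a)=1/\ell_1$ for $a\ge R$,
$$1\le\tau\ell_1/\mu\le1+\chi .\tag{4.12}$$
Throughout the proof, $U$ and $V$ are centered with unit variance.

*Step 1: one cut.* Let $U$ depend on $(O_t)_{t\le i}$ and $V$ on $(O_t)_{t>i}$. For $k\ge0$, let $\mathcal B_i$ be the event that the gap covering $(i,i+1)$ is ordinary and has length at most $k$. We claim that
$$|E[UV;\mathcal B_i^c]|\le\max\{\pi e_{k+1},\rho_W(1)\}+C\sqrt\chi .\tag{4.13}$$

Take $i=0$, and let the covering gap run from $-a$ to $b+1$. Both $a$ and $b$ have the law $\mu_a=\mu\theta^aQ(a)$. The marked gaps to the left, those to the right, the covering gap and $W$ are mutually independent.

Given $a$, the variable $U$ is a function $U_a$ of the left gaps and $(W_j)_{j\le0}$. Given $b$, the variable $V$ is a function of the right gaps and of $W$. It reads $W$ from index $0$ if the covering gap is ordinary, and from index $1$ otherwise. Since $W$ is stationary, the conditional second moments $u_a^2$ of $U$ and $v_b^2$ of $V$ depend only on $a$ and on $b$. Put
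$$x^2=\sum_{a<R}\mu_au_a^2\le1,\qquad y^2=\sum_{b<R}\mu_bv_b^2\le1 .$$

An ordinary covering gap with endpoints $-a,b+1$ has probability at most $\sqrt{\mu_a\mu_b}\,e_{a+b+1}/(a+b+1)$. This vanishes unless $a,b<R$. Hilbert's inequality states that $\sum_{a,b\ge0}x_ay_b/(a+b+1)\le\pi\|(x_a)\|_2\|(y_b)\|_2$. Hence the ordinary gaps longer than $k$ contribute at most $\pi e_{k+1}xy$.

A reset gap with these endpoints has probability
$$\mu\tau\theta^{a+b}\{Q(a+b)-1/\ell_1\}+\mu\tau\theta^{a+b}/\ell_1 .$$
The first term is at most $\tau\sqrt{\mu_a\mu_b}$ and vanishes unless $a,b<R$. It contributes at most $\tau R\le\chi$.

The second term contributes $(\tau\ell_1/\mu)E\tilde U\tilde V$. Here $\tilde U=(\mu/\ell_1)\sum_a\theta^aU_a$, and $\tilde V$ is defined in the same way from the right gaps and $(W_j)_{j\ge1}$. We have $\mu\theta^a/\ell_1\le\mu_a$, with equality for $a\ge R$, and $\sum_{a<R}\mu_a\le\chi$. Since $EU=0$, it follows that
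$$|E\tilde U|\le\sqrt\chi,\qquad\|\tilde U\|_2\le\sqrt{1-x^2}+\sqrt\chi ,$$
and similarly for $\tilde V$. Averaging first over the left and right gaps, we obtain $|E\tilde U\tilde V|\le\chi+\rho_W(1)\|\tilde U\|_2\|\tilde V\|_2$.

By (4.12), the three contributions add up to at most
$$\pi e_{k+1}xy+\rho_W(1)\sqrt{1-x^2}\sqrt{1-y^2}+C\sqrt\chi .$$
Cauchy–Schwarz now gives (4.13).

*Step 2: lags up to $D$.* Taking $k=0$ gives $\rho_O(1)\le(1-\eta)r_{m_0}+C\sqrt\chi\le r_{m_0}$ for large $n$. This covers $m\le m_0$.

Let $m_0\le m\le R$ and $k=\lfloor m^{1/(1+\eta)}\rfloor$. Let $U$ depend on times $t\le0$ and $V$ on times $t\ge m$. If $T$ is the number of visits in $[1,m-1]$, then $\sum_{i=0}^{m-1}1_{\mathcal B_i}\le k(T+1)$.

Given the past up to time $0$, the event $T>j$ has probability at most $(1-\theta^mQ(m))^j$. Moreover, $\theta^mQ(m)\ge cm^{-\eta/6}$, because $\tau R\to0$. Therefore
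$$\frac1m\sum_{i=0}^{m-1}E[|UV|;\mathcal B_i]\le\frac km\|U(T+1)\|_2\le Cm^{-\eta/2}.$$
Averaging (4.13) over $0\le i<m$ yields
$$\rho_O(m)\le\max\{\pi e_{k+1},(1-\eta)r_D\}+C\sqrt\chi+Cm^{-\eta/2},\tag{4.14}$$
with $C$ independent of $m_0$.

Here $\pi e_{k+1}\le(1-\eta)r_m$. Choose $m_0$ so that $Cm^{-\eta/2}\le\eta r_m/2$ for all $m\ge m_0$. For large $n$ we also have $C\sqrt\chi\le\eta r_D/2$. Then (4.14) gives $\rho_O(m)\le r_m$.

At $m=R$ we have $e_{k+1}=0$. Since $r_D=n^{-o(1)}$, (4.14) gives $\rho_O(R)\le r_D$ for large $n$. This covers $R\le m\le D$.

*Step 3: lags $m\ge D$.* Let $U,V$ be as in Step 2. Let $K$ be the number of resets in $[1,m-1]$, and put $k=\lceil\tau m/4\rceil$. Since $K$ is binomial and independent of $U$,
$$|E[UV;K<k]|\le P(K<k)^{1/2}\le e^{-\tau(m-1)/16}.$$

Let $\mathcal T$ be the whole pattern of visits and resets. On $\{K\ge k\}$ we have
$$|\operatorname{Cov}(U,V\mid\mathcal T)|\le\rho_W(k)\{\operatorname{Var}(U\mid\mathcal T)\operatorname{Var}(V\mid\mathcal T)\}^{1/2}.$$
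The variable $E(U\mid\mathcal T)$ depends only on the pattern up to time $0$. By stationarity of $W$, $E(V\mid\mathcal T)$ depends only on the pattern from time $m$ on. Given any nonempty set of resets in $[1,m-1]$, these two variables are independent and the first has mean zero. Hence $|E[UV;K\ge k]|\le\rho_W(k)$.

For large $n$ we have $\tau D\ge4D^{\eta/2}$, and so $k(D/m)^{1-\eta}\ge m^{\eta/2}$ and $\tau m\ge4m^{\eta/2}$. Proposition 4.5(i) gives
$$\rho_O(m)\le(1-\eta)r_m+Cm\exp(-cm^{\eta/2}).$$
This is at most $r_m$ for all $m\ge D$ once $n$ is large. ∎

We can now prove the main result.

**Theorem 4.1.** Let $0<\eta<1$, and let $n$ be large.

(a) For every nonincreasing $r_m\to0$, the estimator (3.3) with $N=\lceil(ne^{-\Theta_\gamma(n)})^\gamma\rceil$ satisfies
$$\sup_{\mathcal M}\mathrm{MISE}\le C\Big(\frac{e^{(1+\eta)\Theta_\gamma(n)}}n\Big)^{2s_0/(2s_0+2d+1)}.$$

(b) If $p\ge2$, so that $s_0=s$, and if $r_m=m^{-o(1)}$, then every estimator $\hat T$ satisfies
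$$\sup_{\mathcal M}E\|\hat T-f^{(d)}\|_2^2\ge c\Big(\frac{e^{(1-\eta)\Theta_\gamma(n)}}n\Big)^{2s/(2s+2d+1)}.$$
This remains true if the supremum is restricted to laws in which $X_i$ is uniform and each $\varepsilon_i$ is standard normal and independent of $(X_j)_{j\in\mathbb Z}$.

**Proof of Theorem 4.1.** Since $\eta$ is arbitrary, it suffices to prove each bound with a fixed multiple of $\eta$ in place of $\eta$.

(a) Fix a cell $I_k$. Consider the sets
$$\mathcal E_0=\{X\in I_k,\ |\varepsilon|\le1\},\qquad\mathcal E_j=\{X\in I_k,\ 2^{j-1}<|\varepsilon|\le2^j\},\quad j\ge1 .$$
By Condition 1, $P(\mathcal E_j)\le C8^{-j}/N$. This is at most $n^{-\gamma(1-\eta)}$, because $N=n^{\gamma+o(1)}$. On $\mathcal E_j$, each coordinate of $\phi_k(X)\varepsilon$ is bounded by $C2^j\sqrt N$.

By (2.1), $\Theta_{\gamma(1-\eta)}\le(1+\eta)\Theta_\gamma$. Proposition 4.3 and Minkowski's inequality therefore give
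$$\Big\|\sum_i\phi_k(X_i)\varepsilon_i\Big\|_{L^2(P)}\le C\sqrt n\,e^{(1+\eta)^2\Theta_\gamma(n)/2}\sum_{j\ge0}2^{-j/2}.$$
Apply Proposition 4.4 with $v=Ce^{(1+\eta)^2\Theta_\gamma(n)}$ and insert the value of $N$.

(b) Put
$$\ell_0=1+\log(\ell_1\ell_2),\qquad L=\frac{\ell_1\ell_2}{\ell_0},\qquad N=\lceil(n/L)^\gamma\rceil,\qquad\tau=\frac{2\ell_0}{N\ell_1}.$$
Then $\tau=n^{-\gamma+o(1)}$, and (4.12) gives $\mu\ge\ell_0/N$.

Fix a nonzero smooth function $\psi$, supported in $(0,1)$, with $0\le\psi\le1$. Let $\psi_k(x)=\psi(Nx-k)$ and $t=c_*N^{-s-d}$. For a small constant $c_*>0$, all the functions
$$f_\omega=t\sum_{k<N}\omega_k\psi_k,\qquad\omega\in\{0,1\}^N,$$
belong to the Besov ball.

*The process.* Attach to each cell an independent copy $O^k$ of $O$. Let $\varepsilon_i'$ be independent standard normal variables. At time $i$, choose uniformly among the cells $k$ for which $O^k$ has a visit. Draw $X_i$ uniformly in the chosen cell, and set
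$$\varepsilon_i=\psi_k(X_i)W^k_{\iota_k(i)}+\sqrt{1-\psi_k(X_i)^2}\ \varepsilon_i' .$$
If no cell has a visit, call the time *empty*, draw $X_i$ uniformly on $[0,1]$, and set $\varepsilon_i=\varepsilon_i'$. A time is empty with probability $(1-\mu)^N\le e^{-\ell_0}\le1/L$.

By symmetry $X_i$ is uniform. Given the visit patterns and the whole design, each $\varepsilon_i$ is standard normal. The pair $(X_i,Y_i)$ is a fixed function of $(O_i^k)_{k<N}$ and of the $i$-th term of an independent i.i.d. sequence. Proposition 4.6 and [21] therefore give Condition 2. So the law $P_\omega$ with regression function $f_\omega$ belongs to $\mathcal M$.

*The divergence.* At a nonempty time with $X_i\in I_k$,
$$Y_i=\psi_k(X_i)\big(t\omega_k+W^k_{\iota_k(i)}\big)+\sqrt{1-\psi_k(X_i)^2}\ \varepsilon'_i .$$
Condition on the visit patterns and the design, whose law does not depend on $\omega$. The sample is then a function of three independent groups of variables:

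- the vectors $(t\omega_k+W_j^k)_{0\le j\le\iota_k(n)}$, which are independent across $k$;
- the $\varepsilon_i'$ at nonempty times;
- the responses at empty times.

Changing $\omega_k$ affects only the $k$-th vector and the responses at empty times with $X_i\in I_k$. We have $E\iota_k(n)=n\tau\ge n/D$. By Proposition 4.5(ii), the divergence between two laws that differ in one coordinate of $\omega$ is at most
$$Ct^2\Big(\frac{n\tau}{\ell_2}+\frac n{NL}\Big)\le\frac{Ct^2n}{NL}\le Cc_*^2 .$$
Take $c_*$ so small that this is at most $1/2$.

*Conclusion.* Under this condition, Assouad's lemma [24, Theorem 2.12] says that every estimator of $\omega$ has maximal expected Hamming loss at least $N/4$. Choosing the nearer alternative in each cell, we obtain
$$\max_\omega E_\omega\|\hat T-f_\omega^{(d)}\|_2^2\ge\frac N{16}\,t^2N^{2d-1}\|\psi^{(d)}\|_2^2\ge c(L/n)^{2s\gamma}.$$
Finally, $L\ge c(\ell_1\ell_2)^{1-\eta}$, and (4.11) completes the proof. ∎

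**Remark 4.1.** Let $p\ge2$, and write the minimax MISE as $(L_n/n)^{2s\gamma}$. For $r_m=m^{-o(1)}$, Theorem 4.1 says that $\log L_n=(1+o(1))\Theta_\gamma(n)+O(1)$. Among such sequences:

- $L_n$ is bounded if and only if $\sum r_m/m<\infty$, equivalently $\sum r_{2^k}<\infty$.
- If $r_m\sim c/\log m$, then $L_n=(\log n)^{c/\pi+o(1)}$.
- If $r_m\sim c(\log m)^{-\beta}$ with $0<\beta<1$, then $\log L_n\sim\dfrac{c\,(2-\gamma^{1-\beta})}{\pi(1-\beta)}(\log n)^{1-\beta}$.

In the lower bound each single error is independent of the design, but the correlations between errors depend on it. When the two sequences are fully independent, the loss disappears.

**Theorem 4.2.** Let $\mathcal M'\subset\mathcal M$ consist of the laws under which the sequences $(X_i)$ and $(\varepsilon_i)$ are independent. For every nonincreasing $r_m\to0$, the estimator (3.3) with $N=\lceil n^\gamma\rceil$ satisfies
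$$\sup_{\mathcal M'}\mathrm{MISE}\le Cn^{-2s_0/(2s_0+2d+1)} .$$

**Proof of Theorem 4.2.** We first recall an argument from [18]. If a stationary sequence with covariances $c(m)$ and spectral measure $\sigma$ has $\rho(1)\le1/2$, then
$$\sum_mc(m)^2\le18\,c(0)^2 .\tag{4.15}$$

Indeed, every polynomial $F$ is a product of two functions in the disc algebra with equal moduli on the circle. Hence $|\int\zeta F\,d\sigma|\le\frac12\int|F|\,d\sigma$. By Hahn–Banach, there is a function $\varphi$ with $|\varphi|\le1/2$ such that $(1-\varphi)\sigma$ annihilates every $\zeta F$. By the theorem of F. and M. Riesz, this measure has a density $\Phi\in H^1$ with respect to normalized arc length.

We have $|\arg\Phi|\le\pi/6$ on the circle, and thus also in the disc. So $|\Phi|^2\le2\operatorname{Re}\Phi^2$, and the mean value property gives $\|\Phi\|_2^2\le2|\Phi(0)|^2\le\frac92c(0)^2$. The measure $\sigma$ has a density bounded by $2|\Phi|$, and Parseval's identity gives (4.15).

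Now let $u$ be a coordinate of $\phi_k$. Then $Eu(X_0)^2\le g_1$ and $(Eu(X_0))^2\le C/N$. After splitting into finitely many residue classes, we may assume $\rho(1)\le1/2$. Let $c_u$ and $c_\varepsilon$ be the covariance functions of $(u(X_i))$ and $(\varepsilon_i)$. Independence of the two sequences gives
$$E\Big(\sum_iu(X_i)\varepsilon_i\Big)^2\le n\sum_m|c_u(m)c_\varepsilon(m)|+\frac CN\operatorname{Var}\sum_i\varepsilon_i .$$
The first term is at most $Cn$, by Cauchy–Schwarz and (4.15). So is the second, by Proposition 4.1(i) with $\delta<\gamma$. Apply Proposition 4.4 with $v=C$. ∎

## 5. Conclusion

Under Conditions 1 and 2, for $p\ge2$ and $r_m=m^{-o(1)}$, ρ-mixing divides the effective sample size by $\exp\{(1+o(1))\Theta_\gamma(n)+O(1)\}$. Short lags enter with the constant $1/\pi$ and long lags with $2/\pi$. In this setting Ibragimov's summability condition is necessary as well as sufficient for the independent rate. No decay rate is needed when the design and noise sequences are independent.

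The results have three limits. The exponent is determined only to first order, and the number of cells in Theorem 4.1 uses $s_0$ and $(r_m)$. For $p<2$ we give upper bounds in terms of $s_0$, as in [12], without claiming that they are minimax. Strongly mixing processes that are not ρ-mixing are not treated.
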